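# The Resolution Limit of Independent Component Analysis for Sources with Mixed Spectra

Claude

*Autonomous unpublished manuscript*

## Abstract

Independent component analysis (ICA) can separate sources with identical continuous spectra by using their spectral lines. A recent method for such sources places the lines at Fourier frequencies. We determine how much closer the lines may be. We consider $T$ observations of $M$ mixed sources, each a sum of $P$ sinusoids and a stationary Gaussian background. Here $M$ and $P$ are fixed and known, and the frequencies are at least $\Delta\le 1/T$ apart. For nonrandom phases and amplitudes bounded above and below, the minimax rate for the unmixing matrix is $\min\{1,T^{-1/2}(T\Delta)^{-\kappa_0}\}$, with $\kappa_0=(M+1)P-1$. We then take independent uniform phases, amplitudes with a positive continuous density, and frequencies in separated clumps of width $O(\Delta)$. We find exactly when uniformly consistent estimation is possible, and show that the exponent then falls to $P-1+\lceil\frac12\max(M,P+\lfloor M/2\rfloor)\rceil$. For some $M$ and $P$, the error jumps at the threshold from a negative power of $T$ to a constant. The estimators come from the minimax theorem and are not algorithms.

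## 1 Introduction

Independent component analysis (ICA) recovers $M$ independent signals from $M$ linear mixtures of them. The observations are

$$\mathbf X(t)=\mathbf A\mathbf S(t),\qquad t=0,\dots,T-1,\tag{1}$$

and the target is the unmixing matrix $\mathbf W=\mathbf A^{-1}$.

Autocorrelated sources can be separated through their autocovariances [1] or the Whittle likelihood [2, 3]. Lee, Shen and Truong [4] extended the second approach to sources with mixed spectra, following the logspline method of [5]. Their procedure, cICA-LSP, puts atoms at Fourier frequencies, and they state a $T^{-1/2}$ rate for linear processes with smooth spectral densities. In their first simulation, two sources have white backgrounds and a pair of lines one Fourier spacing apart at $T=512$. This raises the question of how far below that spacing any method can go.

For one channel, this is the problem of super-resolution [6]. A cluster of $n$ lines with spacing $\Delta$ amplifies the noise in the amplitudes by $(T\Delta)^{-(2n-1)}$ in the worst case [7, 8, 9]. Treating the channels of (1) separately, with $P$ lines per source, thus leads to the exponent $2MP-1$. Smaller exponents are known for locating lines from several channels when their amplitude vectors are linearly independent [10, 11]. That assumption fails in ICA once $P\ge2$, since the lines of a source share one column of $\mathbf A$. The effect of relative phase on the accuracy for two close tones is classical [12]. The closest work on blind separation is that of De Lathauwer [13] and of Domanov and De Lathauwer [14], who prove uniqueness theorems for noiseless mixtures of exponential polynomials. The generic theorem in [14] does not cover exceptional frequencies, and it gives no rate.

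We find the minimax rates for $\mathbf W$ when the backgrounds are Gaussian and $M,P$ are fixed and known. Put $\nu=\lfloor M/2\rfloor$, $\bar\nu=\lceil M/2\rceil$, and

$$\kappa_0=(M+1)P-1,\qquad \kappa=P-1+\Big\lceil\frac{\max(M,P+\nu)}2\Big\rceil,\qquad \bar\kappa=P-1+\Big\lceil\frac{\max(M,P+\bar\nu)}2\Big\rceil.\tag{2}$$

For arbitrary phases and amplitudes of order one, the exponent is $\kappa_0$. Our main result concerns the random phases of [4], with continuously distributed amplitudes and clumped frequencies. Uniformly consistent estimation is then possible exactly when $\Delta\gg T^{-1-1/(2\bar\kappa)}$, and in that range the rate is $T^{-1/2}(T\Delta)^{-\kappa}$. Thus random phases replace an exponent of order $MP$ by one of order $M+P$. Counting parameters suggests only the term $P+\nu$ in (2). We obtain the term $M$ from frequencies that form level sets of one polynomial.

Section 2 describes the source model and relates it to a moment problem. Section 3 constructs three examples of sources that are hard to separate. Section 4 states and proves the theorems, and the Appendix completes the third example.

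## 2 Independent Component Analysis via Moments of the Line Spectra

We give the model in Section 2.1 and the map that governs closely spaced lines in Section 2.2.

### 2.1 Source Model

Fix $M\ge2$ and $P\ge1$. As in [4, 5], the sources are

$$S_j(t)=L_j(t)+Y_j(t),\qquad L_j(t)=\sum_{p=1}^PR_{jp}\cos(\omega_{jp}t+\phi_{jp}).$$

Write $c_{jp}=R_{jp}e^{i\phi_{jp}}$. The frequencies are at least $\Delta=\Delta_T\in(0,1/T]$ apart, and $h=T\Delta$. Each $Y_j$ has variance one, which fixes the scale. The loss is

$$\rho(\mathbf W,\mathbf W')=\min_\Pi\|\mathbf W-\Pi\mathbf W'\|_F,$$

where $\Pi$ ranges over the signed permutation matrices. The letter $C$ denotes constants that do not depend on $T$ or $\Delta$.

### 2.2 The Moment Map

Let $\Theta$ be the set of $\theta=(O,x,c)$ in which $O$ is an orthogonal $M\times M$ matrix, the $MP$ *nodes* $x_{jp}$ are distinct real numbers, and the $c_{jp}$ are nonzero complex numbers. Put $v(\xi)=(1,\xi,\dots,\xi^n)$. Let $\mathbf m$ be the matrix with rows $m_j=\sum_pc_{jp}v(x_{jp})$, and define

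$$\Phi_n(\theta)=O\mathbf m\in\mathbb C^{M\times(n+1)}.$$

Let $\mathsf P_\theta$ be the law of the data when $\mathbf A=O$, $\omega_{jp}=\pi/2+\Delta x_{jp}$, and the $Y_j$ are independent Gaussian white noises. It is a normal law with identity covariance, and its mean at time $t$ is

$$\mu_\theta(t)=\operatorname{Re}\Big\{e^{i\pi t/2}\sum_{k\ge0}\frac{(i\Delta t)^k}{k!}\sum_{j,p}c_{jp}x_{jp}^k\,Oe_j\Big\}.$$

Hence, for $\theta,\theta'$ in a fixed compact set,

$$\Phi_n(\theta)=\Phi_n(\theta')\quad\Longrightarrow\quad\|\mu_\theta-\mu_{\theta'}\|_{\mathbb R^{MT}}\le CT^{1/2}h^{n+1}|\theta-\theta'|.\tag{3}$$

The same bound holds for the total variation distance between $\mathsf P_\theta$ and $\mathsf P_{\theta'}$.

Next we differentiate $\Phi_n$. Throughout, $n=P+d-1$ with $d\ge0$. Write a tangent vector as $(OK,\dot x,\dot c)$, with $K$ skew-symmetric. After multiplication by $O^\top$, its image under $D\Phi_n$ has $j$th row

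$$\sum_kK_{jk}m_k+\sum_p\{\dot c_{jp}v(x_{jp})+\dot x_{jp}c_{jp}v'(x_{jp})\}.\tag{4}$$

Let $q_j(\xi)=\prod_p(\xi-x_{jp})$ and $u(\xi)=(1,\xi,\dots,\xi^{d-1})$. The linear map that sends $v(\xi)$ to $q_j(\xi)u(\xi)$ for all $\xi$ has kernel spanned by the $v(x_{jp})$. Write $c_{jp}=w_{jp}\gamma_{jp}$ with $w_{jp}>0$, and put $y_{jp}=w_{jp}q_j'(x_{jp})\dot x_{jp}\in\mathbb R$. The map turns (4) into

$$J_j(K,y)=\sum_{k\ne j}K_{jk}\sum_pw_{kp}\gamma_{kp}q_j(x_{kp})u(x_{kp})+\sum_py_{jp}\gamma_{jp}u(x_{jp}).\tag{5}$$

So $(K,\dot x)$ extends to a vector in the kernel of $D\Phi_n$ if and only if every $J_j(K,y)$ vanishes, and the extension is unique.

## 3 Examples

Each example changes $O$ while keeping $\Phi_n$ fixed.

### 3.1 Example I: phase-locked lines

**Lemma 1.** *There is a smooth curve in $\Theta$ along which $\Phi_{\kappa_0-1}$ is constant and $K\ne0$.*

*Proof.* We use Jacobi matrices, as in Gaussian quadrature [15]. Let $H_s$ be the $M\times M$ matrix with ones next to the diagonal, $s$ in position $(M,M)$, and zeros elsewhere. Its eigenvalues $\lambda_j$ are simple, and its eigenvectors have nonzero first and last entries. For $|s|<1$, write $H_s=O\operatorname{diag}(\lambda)O^\top$ smoothly in $s$. Differentiation gives $K_{jk}=O_{Mj}O_{Mk}/(\lambda_k-\lambda_j)\ne0$ for $j\ne k$.

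Choose a monic polynomial $Q$ of degree $P$ such that $Q-\lambda$ has $P$ simple real roots whenever $|\lambda|\le3$. Any $Q$ with widely spaced real roots will do. Let $x_{j1},\dots,x_{jP}$ be the roots of $Q-\lambda_j$, and set $c_{jp}=O_{1j}/Q'(x_{jp})$.

A polynomial $g$ of degree at most $(M+1)P-2$ can be written as $\sum_{k=0}^Mg_kQ^k$ with $\deg g_k<P$. Let $a_k$ be the coefficient of $\xi^{P-1}$ in $g_k$, so that $a_M=0$. Lagrange interpolation gives $\sum_pg_k(x_{jp})/Q'(x_{jp})=a_k$. Therefore

$$\sum_{j,p}c_{jp}g(x_{jp})\,Oe_j=\sum_{k<M}a_k\sum_j\lambda_j^kO_{1j}\,Oe_j=\sum_{k<M}a_kH_s^ke_1.$$

Since $H_s^ke_1$ is supported on the first $k+1$ coordinates, it does not depend on $s$ for $k<M$. ∎

### 3.2 Example II: almost all amplitudes and phases

**Lemma 2.** *There is an analytic manifold $\mathcal X$ of node vectors with the following property. Almost every point of $\mathcal N=\{(O,x,c)\in\Theta:x\in\mathcal X\}$ has a neighborhood in $\mathcal N$ carrying a smooth vector field that preserves $\Phi_{\kappa-1}$ and has $K\neq0$.*

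*Proof.* For $n=\kappa-1$ we have $2d<\max(M,P+\nu)$. An analytic map has locally constant rank outside a closed null set, and there its kernels form a smooth bundle. It therefore suffices to find, at almost every point, one kernel vector tangent to $\mathcal N$ with $K\ne0$.

Suppose first that $2d<P+\nu$, and let $\mathcal X$ be open. For almost all $c$, the vectors $\gamma_{jp}u(x_{jp})$, $p\le P$, span a real space of dimension $\min(P,2d)$. Indeed, this rank is attained when $\lceil P/2\rceil$ of the $\gamma_{jp}$ equal $1$ and the rest equal $i$. Solvability of $J=0$ for $y$ thus imposes at most $M(2d-P)^+<M(M-1)/2$ linear conditions on $K$. A solution with $K\ne0$ exists.

Otherwise $2\le2d<M$. Let $\mathcal X$ consist of the node vectors with $q_j=Q-\lambda_j$, where $Q$ is as in Lemma 1 and the $\lambda_j\in(-3,3)$ are distinct. Put $z_k=\sum_pc_{kp}u(x_{kp})$. On $\mathcal X$ we have $q_j(x_{kp})=\lambda_k-\lambda_j$ and $q_j'(x_{jp})\dot x_{jp}=\dot\lambda_j$, so

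$$J_j=\sum_{k\ne j}K_{jk}(\lambda_k-\lambda_j)z_k+\dot\lambda_jz_j.$$

As $M>2d$, there is a real $a\ne0$ with $\sum a_kz_k=0$. For almost all $c$ no $z_k$ vanishes, so $a$ has at least two nonzero entries. Take $K_{jk}=a_ja_k/(\lambda_k-\lambda_j)$ and $\dot\lambda_j=a_j^2$. Then $K$ is skew-symmetric and nonzero, and $J_j=a_j\sum a_kz_k=0$. ∎

### 3.3 Example III: two isolated solutions

By (2), $\bar\kappa=\kappa$ unless $M$ is odd and $P+\nu$ is even and larger than $M$. In that case $\bar\kappa=\kappa+1$, and the domain and target of $\Phi_\kappa$ have the same dimension. Uniqueness often fails in this situation for Waring decompositions [16], and it fails here too.

**Lemma 3.** *Suppose $\bar\kappa=\kappa+1$. There is a diffeomorphism $\sigma$ between two nonempty open subsets of $\Theta$ with $\Phi_\kappa\circ\sigma=\Phi_\kappa$, such that the $\rho$-distance between the matrices $O^\top$ at $\theta$ and at $\sigma\theta$ is bounded away from zero.*

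The proof is in the Appendix.

## 4 Consistency and Rate of Convergence

We now show that the three examples determine the minimax behavior.

### 4.1 Statement of the Results

Fix a constant $B\ge B_0(M,P)$, where $B_0$ is specified in Section 4.2.1. The first condition allows the continuous spectra to be unknown and equal.

**Condition 1.** The operator norms of $\mathbf A$ and $\mathbf W$ are at most $B$. The $Y_j$ are independent centered stationary Gaussian processes with variance one and spectral densities bounded by $B$.

**Condition 2.** The $MP$ frequencies lie in $[1/B,\pi-1/B]$ and are pairwise at least $\Delta$ apart.

The *fixed model* consists of Conditions 1 and 2 and the following one.

**Condition 3.** The $c_{jp}$ are unknown constants with $1/B\le|c_{jp}|\le B$.

The *random model* consists of Conditions 1 and 2 and the next two. The last is a version of the clump assumptions in [7, 9].

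**Condition 4.** The phases are independent and uniform. The vector of amplitudes has a fixed positive continuous density on $(0,\infty)^{MP}$. Phases, amplitudes and backgrounds are mutually independent.

**Condition 5.** Any two frequencies are either at most $B\Delta$ apart or at least $1/T$ apart.

**Definition 1.** In either model, let $\mathcal R_T(\varepsilon)=\inf_{\widehat{\mathbf W}}\sup\Pr\{\rho(\widehat{\mathbf W},\mathbf W)>\varepsilon\}$. The infimum is over randomized estimators, and the supremum is over the model. *Consistent estimation is possible* if $\mathcal R_T(\varepsilon)\to0$ for every $\varepsilon>0$. The sequence $r_T$ is the *minimax rate* if

$$\lim_{\varepsilon\to0}\liminf_T\mathcal R_T(\varepsilon r_T)=1\qquad\text{and}\qquad\lim_{C\to\infty}\limsup_T\mathcal R_T(Cr_T)=0.\tag{6}$$

**Theorem 1.** *In the fixed model, the minimax rate is $\min\{1,T^{-1/2}h^{-\kappa_0}\}$.*

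**Theorem 2.** *In the random model, consistent estimation is possible if and only if $T^{1/2}h^{\bar\kappa}\to\infty$.*

**Theorem 3.** *In the random model, if $T^{1/2}h^{\bar\kappa}\to\infty$, the minimax rate is $T^{-1/2}h^{-\kappa}$.*

**Corollary 1.** *In either model, the minimax rate is $T^{-1/2}$ if and only if $\liminf T\Delta>0$.*

The table gives some values. The last two columns show the order that $\Delta$ must exceed for consistency, and the fourth row has the dimensions of the simulation in [4].

| $M$ | $P$ | $\kappa_0$ | $\kappa$ | $\bar\kappa$ | fixed model | random model |
|---|---|---|---|---|---|---|
| 2 | 1 | 2 | 1 | 1 | $T^{-5/4}$ | $T^{-3/2}$ |
| 2 | 2 | 5 | 3 | 3 | $T^{-11/10}$ | $T^{-7/6}$ |
| 3 | 3 | 11 | 4 | 5 | $T^{-23/22}$ | $T^{-11/10}$ |
| 4 | 3 | 14 | 5 | 5 | $T^{-29/28}$ | $T^{-11/10}$ |
| 10 | 3 | 32 | 7 | 7 | $T^{-65/64}$ | $T^{-15/14}$ |

*Remarks.* 1. When $\bar\kappa=\kappa+1$, the error jumps at the threshold. In the random model with $M=P=3$, consistent estimation is impossible at $\Delta\asymp T^{-11/10}$. As soon as $\Delta\gg T^{-11/10}$, the rate is $o(T^{-1/10})$.

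2. In place of the distributions in Condition 4, the upper bounds need only that $c$ has a fixed density. They therefore hold uniformly over all densities dominated by one integrable function. So Theorems 2 and 3 cover stationary Gaussian sources whose line powers are unknown and lie in $[1/B,B]$.

3. Prewhitening with the sample covariance, as in cICA-LSP, cannot attain these rates. Take $M=2$, $P=1$ and $h\to0$ in the random model. The sample covariance of the two sources tends to $\frac12R_{11}R_{21}\cos(\phi_{11}-\phi_{21})$, which is almost surely nonzero. An estimator that makes its outputs uncorrelated in the sample is therefore inconsistent, however its rows are scaled.

### 4.2 Proofs

We first turn the examples into lower bounds. We then show that $\Phi_\kappa$ determines the parameters locally and $\Phi_{\bar\kappa}$ determines them globally, for all nodes and generic amplitudes. Finally, we transfer these facts to the time series.

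#### 4.2.1 Lower Bounds

Multiplying all nodes by a constant only rescales the columns of $\Phi_n$. After restricting each example to a small set of node vectors and rescaling, we may assume that its nodes are at least $1$ apart and lie in $[-B_0/2,B_0/2]$. We also take $B_0$ so large that $1/B_0\le|c_{jp}|\le B_0$ in Example I. For large $T$, the laws $\mathsf P_\theta$ then satisfy Conditions 1, 2 and 5.

**Lemma 4.** *The first limit in (6) holds with $r_T=\min\{1,T^{-1/2}h^{-k}\}$, where $k=\kappa_0$ in the fixed model and $k=\kappa$ in the random model.*

*Proof.* Fix an estimator, and let $p(\theta)=\mathsf P_\theta\{\rho(\widehat{\mathbf W},O^\top)\le\varepsilon r_T\}$. Let $\theta_s$ be the curve of Lemma 1 or an integral curve from Lemma 2. For small $s$ and $s'$, the unmixing matrices at $\theta_s$ and $\theta_{s'}$ are at distance at least $a|s-s'|$, for some $a>0$. By (3), $\mathsf P_{\theta_s}$ is within $C|s|/r_T$ of $\mathsf P_{\theta_0}$ in total variation.

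Take $s_l=3l\varepsilon r_T/a$ for $1\le l\le N=\lfloor\varepsilon^{-1/2}\rfloor$. The $N$ events of success are disjoint, so

$$\frac1N\sum_{l=1}^Np(\theta_{s_l})\le\frac1N+CN\varepsilon\le C\sqrt\varepsilon.\tag{7}$$

This proves the claim in the fixed model.

In the random model, (7) is uniform over $\theta_0$ in a small neighborhood of almost any point of $\mathcal N$. Integrate it over that neighborhood. For small $\varepsilon$ the flow maps are $C^1$-close to the identity, so $\int_Vp\le C\sqrt\varepsilon$ on a smaller neighborhood $V$ that does not depend on $\varepsilon$ or $T$.

Give $(O,x)$ a prior with a continuous density, and let $c$ be independent of it with the law in Condition 4. For each $\eta>0$, finitely many sets $V$ cover all but $\eta$ of this probability measure on $\mathcal N$. The average probability of success is thus at most $\eta+C_\eta\sqrt\varepsilon$. ∎

**Lemma 5.** *In the random model, consistent estimation is impossible if $T^{1/2}h^{\bar\kappa}$ is bounded along a subsequence.*

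*Proof.* If $\bar\kappa=\kappa$, apply Lemma 4. Otherwise let $\theta$ range over a compact ball in the domain of the map $\sigma$ of Lemma 3. By (3), the means of $\mathsf P_\theta$ and $\mathsf P_{\sigma\theta}$ stay at a bounded distance along the subsequence. For a small fixed $\varepsilon$, the two probabilities of an error above $\varepsilon$ therefore have a sum bounded away from zero. Integrate against a prior as above, with positive continuous density on the ball and on its image. ∎

#### 4.2.2 Identifiability

Let $E(x,c)$ be the set of real $\xi$ for which there is a nonzero column vector $a\in\mathbb R^M$ such that both $a\,v(\xi)$ and $ia\,v(\xi)$ lie in the image of $D\Phi_n(I,x,c)$.

For a positive diagonal matrix $\Gamma$, write $(\Gamma c)_{jp}=\Gamma_{jj}c_{jp}$. The map $K\mapsto\Gamma K\Gamma$ is a bijection of the skew-symmetric matrices. By (4), the image at $\Gamma c$ is therefore $\Gamma^{-1}$ times the image at $c$. Hence

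$$E(x,\Gamma c)=E(x,c).\tag{8}$$

**Lemma 6.** *Let $2d\ge M$, and fix any distinct nodes $x$. The following hold for almost all $c$.*

*(a) If $2d\ge P+\nu$, then $D\Phi_n(I,x,c)$ is injective.*

*(b) If $2d\ge P+\bar\nu$, then $E(x,c)$ is finite.*

*(c) If $Z$ is a real $M\times M$ matrix and, for each $j$, the $j$th row of $Z\mathbf m$ lies in the complex span of the $v(x_{jp})$, then $Z$ is diagonal.*

*Proof.* For (b), it suffices to show that

$$(\zeta,\zeta',a)\mapsto\big(D\Phi_n\zeta-a\,v(\xi),\ D\Phi_n\zeta'-ia\,v(\xi)\big)$$

is injective for one $\xi$, since its minors are polynomials in $\xi$. Fix a $\xi$ that is not a node. Each claim now asserts the injectivity of a real linear map whose entries are polynomials in $\operatorname{Re}c$ and $\operatorname{Im}c$. So one suitable $c$ is enough. After the reduction (5), the maps are continuous in $w$, and injectivity is an open condition. We may therefore check it at $w_{j1}=1$ and $w_{jp}=0$ for $p>1$, where

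$$J_j=\sum_{k\ne j}K_{jk}q_j(x_{k1})\gamma_{k1}u(x_{k1})+\sum_py_{jp}\gamma_{jp}u(x_{jp}).$$

Divide the sources into two groups, $\alpha_1,\dots,\alpha_{\bar\nu}$ and $\beta_1,\dots,\beta_\nu$. Give the first $\min(P,d-s+1)$ lines of $\alpha_s$ the direction $\gamma=1$, and the remaining lines $\gamma=i$. Do the same for $\beta_s$ with $1$ and $i$ exchanged. As $s\le\bar\nu\le d$, the first line always belongs to the first set.

Call the real part of the equation $J_{\alpha_s}=0$ and the imaginary part of $J_{\beta_s}=0$ *inner* equations, and the other parts *outer* equations. Inner equations involve the $K_{jk}$ within a group, and outer equations those between the groups. Each equation is a relation among values of $u$ at distinct points. If at most $d$ of its unknowns are not yet known to vanish, then all of them vanish.

An outer equation of index $s$ contains $(P-d+s-1)^+$ of the $y_{jp}$. If $b\le d$ and $2d\ge P+b$, it therefore has room for $b-s+1$ further unknowns.

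(a) Treat the inner equations in decreasing order of $s$. Each has $s-1$ remaining entries of $K$ and at most $d-s+1$ of the $y_{jp}$. Treat the outer equations in the order $\alpha_1,\beta_1,\alpha_2,\beta_2,\dots$. There remain $\nu-s+1$ entries of $K$ at $\alpha_s$, and $\bar\nu-s$ at $\beta_s$. Both counts fit with $b=\nu$. Hence $K=0$ and $y=0$.

(b) Take $b=\bar\nu$. The two systems are $J_j=\gamma a_jq_j(\xi)u(\xi)$, with $\gamma=1$ and with $\gamma=i$.

For $\gamma=1$, the unknown $a_j$ enters the outer equation only when $j$ is some $\beta_s$. In the order $\alpha_1,\beta_1,\dots$, the counts are $\nu-s+1$ and $\bar\nu-s+1$. Hence every $a_{\beta_s}$ vanishes.

For $\gamma=i$, use the order $\beta_1,\alpha_1,\dots$. The counts are $\bar\nu-s+1$ at $\beta_s$ and $(\nu-s)^++1$ at $\alpha_s$. Hence every $a_{\alpha_s}$ vanishes. Thus $a=0$, and (a) gives $\zeta=\zeta'=0$.

(c) The hypothesis reduces to $\sum_{k\ne j}Z_{jk}q_j(x_{k1})\gamma_{k1}u(x_{k1})=0$. Its real and imaginary parts each have at most $\bar\nu\le d$ unknowns. ∎

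Call $c$ *generic over* $x$ if its $2MP$ real coordinates are algebraically independent over $\mathbb Q(x)$. For every $x$, this holds for almost all $c$.

We use the following *persistence property*. If a first-order statement about real numbers, with rational coefficients, holds at $(x,c)$ and $c$ is generic over $x$, then it holds at $(x,c')$ for all $c'$ near $c$. Indeed, by the Tarski–Seidenberg theorem [17], the statement is a Boolean combination of sign conditions on polynomials with rational coefficients. With $x$ fixed, each polynomial either vanishes identically or is nonzero at $c$. Applied to negations, persistence shows that the conclusions of Lemma 6 hold at every generic $c$.

The next proof adapts the tangent space approach to identifiability of tensor decompositions [18]. That approach takes all parameters to be generic, whereas a minimax bound must allow arbitrary nodes. We compensate by using generic amplitudes in both competing solutions.

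**Lemma 7.** *Let $c$ be generic over $x$, and let $\tilde c$ be generic over $\tilde x$. Suppose that $\Phi_{\bar\kappa}(O,x,c)=\Phi_{\bar\kappa}(I,\tilde x,\tilde c)$. Then $O$ is a signed permutation, and the two points agree up to the order and signs of the sources and the order of their lines.*

*Proof.* Write $\Phi=\Phi_{\bar\kappa}$. All parts of Lemma 6 apply. Choose neighborhoods $N$ of $(O,x,c)$ and $\tilde N$ of $(O^\top,\tilde x,\tilde c)$, cut out by rational boxes, on which $\Phi$ is an embedding.

By persistence, $\Phi(I,\tilde x,c')\in\Phi(N)$ for all $c'$ near $\tilde c$. Differentiating in $c'_{jp}$ shows that $e_jv(\tilde x_{jp})$ and $ie_jv(\tilde x_{jp})$ lie in the image of $D\Phi(O,x,c)$. Hence every $\tilde x_{jp}$ belongs to $E(x,c)$, with $a=O^\top e_j$.

So the following statement holds at $(x,c)$: there is a $\theta'\in\tilde N$ with $\Phi(\theta')=\Phi(I,x,c)$, all of whose nodes lie in $E(x,c)$. Let $D$ be any real diagonal matrix. By persistence, the statement holds at $(x,e^{sD}c)$ for small $s$. The point $\theta'(s)$ is unique and smooth in $s$. By (8), its nodes stay in one finite set, so they are constant.

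Differentiate $\Phi(\theta'(s))=e^{sD}\mathbf m$ at $s=0$, and use $O\mathbf m=\tilde{\mathbf m}$. This gives

$$(ODO^\top-K)\tilde{\mathbf m}=\Phi(I,\tilde x,\dot c)$$

for some skew-symmetric $K$ and some $\dot c$. By Lemma 6(c), $ODO^\top-K$ is diagonal, and so is its symmetric part $ODO^\top$. Since $D$ is arbitrary, $O$ is a signed permutation.

Relabel the sources and change their signs so that $O=I$. Then $m_j=\tilde m_j$. The map $v(\xi)\mapsto\tilde q_j(\xi)u(\xi)$ gives $\sum_pc_{jp}\tilde q_j(x_{jp})u(x_{jp})=0$. This has the form $J_j(0,y)=0$, so Lemma 6(a) gives $\tilde q_j(x_{jp})=0$. The nodes therefore agree. The amplitudes agree because the $v(x_{jp})$, $p\le P$, are linearly independent. ∎

#### 4.2.3 Upper Bounds

Write $\|F\|_T^2=T^{-1}\sum_{t=0}^{T-1}|F(t)|^2$ and $\eta_l=2\pi l/T$. Differences of frequencies are taken in $(-\pi,\pi]$. For a sequence $z$, put

$$D_l(k)=\sum_{t=0}^{k-1}z(t)e^{i\eta_lt},\qquad Z_l(z)=\frac{|D_l(T)|}T+\frac1{T^2}\sum_{k=1}^{T-1}|D_l(k)|.$$

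Fix a smooth function $\chi$ that equals $1$ on $[-1/8,1/8]$ and vanishes outside $[-1/4,1/4]$. The next lemma rests on an inequality of Turán's type [19].

**Lemma 8.** *Let $F(t)=\sum_{a=1}^Nb_ae^{i\omega_at}$ have distinct frequencies, with $N$ bounded and $T$ large.*

*(a) If $\psi$ is smooth and supported in $[-7,7]$, then $|\sum_ab_a\psi(T(\omega_a-\omega_0))|\le C\|F\|_T$ for every $\omega_0$. The constant depends only on $N$ and on a bound for finitely many derivatives of $\psi$.*

*(b) If at most $k$ other frequencies lie within $1/T$ of $\omega_a$, and none is closer than $\Delta/2$, then $|b_a|h^k\le C\|F\|_T$.*

*(c) For any $z$, we have $|T^{-1}\sum_{t=0}^{T-1}F(t)z(t)|\le C\|F\|_T\sum_lZ_l(z)$. The sum is over those $l$ for which $\eta_l$ is within $2\pi/T$ of a frequency of $F$.*

*Proof.* For every integer $r$, the sequence $k\mapsto F(t+kr)$ satisfies the recurrence with characteristic polynomial $\prod_a(\zeta-e^{i\omega_ar})$. Hence

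$$|F(t)|\le2^N\max_{1\le k\le N}|F(t+kr)|.$$

For $0\le t<T$, average the square of this bound over $1\le|r|\le(T-1)/(2N)$, with $r$ pointing to the farther end of the sample. This gives $|F(t)|\le C\|F\|_T$. The same inequality extends a bound on $T'$ consecutive integers by $\lfloor T'/N\rfloor$ places on each side, at the cost of a factor $2^N$. By iteration, $|F(t)|\le C(1+|t|/T)^b\|F\|_T$ for all integers $t$, where $b=b(N)$.

The Fourier coefficients of $\omega\mapsto\psi(T(\omega-\omega_0))$ are at most $CT^{-1}(1+|t|/T)^{-b-2}$. Summing them against $F(t)$ proves (a).

For (b), take $\omega_0=\omega_a$ and $\psi(s)=\chi(s)\prod\{s-T(\omega_{a'}-\omega_a)\}$, with the product over the other frequencies within $1/T$.

For (c), choose a smooth $\chi_0$ supported in $[-2\pi,2\pi]$ with $\sum_l\chi_0(s-2\pi l)=1$. Then $F(t)=\sum_le^{i\eta_lt}F_l(t)$, where

$$F_l(t)=\sum_ab_a\chi_0(T(\omega_a-\eta_l))e^{i(\omega_a-\eta_l)t}.$$

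For $0\le t<T$, part (a) bounds both $|F_l(t)|$ and $T|F_l(t+1)-F_l(t)|$ by $C\|F\|_T$. Summation by parts finishes the proof. ∎

We use Le Cam's minimax theorem [20, Chapter 2] in the following form. Suppose that the family of laws is dominated, the action space is a compact metric space, and the loss is bounded and lower semicontinuous in the action. Then the minimax risk over randomized rules is the supremum of the Bayes risks over finitely supported priors. This applies to the loss $1\{\rho>\varepsilon\}$ and the action space $\{\|\mathbf W\|\le B\}$.

Take any sequence of such priors. Given the data, draw a second copy of the parameters and of $c$ from the posterior, and mark it with a tilde. The two copies have the same joint law with the data. Since $\widetilde{\mathbf W}$ is a randomized estimator, its risk bounds the Bayes risk. The second limit in (6) therefore follows if, for any sample sizes tending to infinity and any priors, $\rho(\widetilde{\mathbf W},\mathbf W)/r_T$ is tight along a subsequence.

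Put $f=\mathbf A\mathbf L-\widetilde{\mathbf A}\widetilde{\mathbf L}=\widetilde{\mathbf A}\widetilde{\mathbf Y}-\mathbf A\mathbf Y$ and $G=\widetilde{\mathbf W}\mathbf A$.

**Lemma 9.** *In either model, if $T^{1/2}h^P\ge1$, then $\|f\|_T=O_P(T^{-1/2})$ and $GG^\top=I+O_P(T^{-1/2})$.*

*Proof.* Let $Z_l$ and $\tilde Z_l$ be computed from $\mathbf A\mathbf Y$ and $\widetilde{\mathbf A}\widetilde{\mathbf Y}$. Take the inner product of the two expressions for $f$, and apply Lemma 8(c) to each coordinate. This gives

$$\|f\|_T\le C\sum_l(Z_l+\tilde Z_l),\tag{9}$$

where the sum has boundedly many terms, with $\eta_l$ near the frequencies of $f$. Given the first copy of the parameters, $D_l(k)$ is Gaussian with variance at most $Ck$. So the conditional mean of $Z_l^{4P}$ is at most $CT^{-2P}$. The same holds for $\tilde Z_l$ given the second copy. A union bound over all $l$ yields $\|f\|_T=O_P(T^{-1/2+1/(4P)})$.

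Suppose that some $\omega_{jp}$ has no frequency of the second copy within $1/T$. Lemma 8(b), applied to the $j$th coordinate of $\mathbf Wf$, gives $R_{jp}h^{P-1}\le C\|f\|_T$. But $h^{P-1}\ge T^{-1/2+1/(2P)}$ and $1/R_{jp}=O_P(1)$, so this event has probability tending to zero. The same holds with the copies exchanged.

Outside these events, every $\eta_l$ in (9) is within $8/T$ of some $\pm\omega_{jp}$ and of some $\pm\tilde\omega_{kq}$. The indices thus lie in a set of bounded size determined by the first copy, which gives $\sum Z_l=O_P(T^{-1/2})$. They also lie in such a set determined by the second copy, which gives $\sum\tilde Z_l=O_P(T^{-1/2})$. This proves the first claim.

By Condition 1, the sample second moment matrices of $\mathbf A\mathbf Y$ and $\widetilde{\mathbf A}\widetilde{\mathbf Y}$ are within $O_P(T^{-1/2})$ of $\mathbf A\mathbf A^\top$ and $\widetilde{\mathbf A}\widetilde{\mathbf A}^\top$. They differ from each other by $O_P(\|f\|_T)$. This proves the second claim. ∎

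*Proof of Theorem 1.* Lemma 4 gives the lower bound. The loss is bounded, so for the upper bound we may assume $r_T=T^{-1/2}h^{-\kappa_0}\le1$. Then Lemma 9 applies.

The $j$th coordinate of $\widetilde{\mathbf W}f$ is $\sum_kG_{jk}L_k-\tilde L_j$, which has at most $(M+1)P$ positive frequencies. Each of the $P$ frequencies of $\tilde L_j$ is closer than $\Delta/2$ to at most one $\omega_{kp}$. Hence every source $k$, with at most one exception, has a line at distance at least $\Delta/2$ from all of them. For such $k$, Lemma 8(b) gives $G_{jk}=O_P(r_T)$.

So $G$ is within $O_P(r_T)$ of a matrix with at most one nonzero entry in each row. As $GG^\top=I+O_P(T^{-1/2})$, it is within $O_P(r_T)$ of a signed permutation. Finally, $\widetilde{\mathbf W}=G\mathbf W$. ∎

*Proof of Theorems 2 and 3.* By Lemmas 4 and 5, it remains to prove the upper bound $T^{-1/2}h^{-\kappa}$ when $T^{1/2}h^{\bar\kappa}\to\infty$. Lemma 9 applies, so $G=O+O_P(T^{-1/2})$ for an orthogonal matrix $O$. If $h$ is bounded away from zero along a subsequence, the preceding argument applies, since it needs only $1/R_{jp}=O_P(1)$. We may thus assume $h\to0$. By Condition 5, the frequencies of each copy then form clumps of width at most $B\Delta$, at least $1/T$ apart. Let $x_{jp},\tilde x_{jp}\in[0,B]$ be the distances of the frequencies from the left ends of their clumps, in units of $\Delta$.

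First, we match the clumps. Take a clump $\ell$ of the first copy, with left end $\omega_0$, and put $z=\sum_{(j,p)\in\ell}c_{jp}\mathbf Ae_j$. Since $c$ has a density, $1/|z|=O_P(1)$. At most one clump of the second copy meets the support of $\chi(T(\cdot-\omega_0))$. If none does, Lemma 8(a) gives $|z|\le C\|f\|_T$, an event of vanishing probability.

Otherwise call that clump $\tilde\ell$, and write its left end as $\omega_0+\Delta b_\ell$. Lemma 8(a) with $\psi(s)=\chi(s)(s-hb_\ell)$ gives

$$h|b_\ell||z|\le O_P(h)+C\|f\|_T.$$

Since $T^{-1/2}=o(h)$, we get $b_\ell=O_P(1)$. By symmetry, $\ell\mapsto\tilde\ell$ is a bijection with probability tending to one. Applying Lemma 8(a) to $\widetilde{\mathbf W}f$ with $\psi(s)=\chi(s)s^k$ now gives, for $0\le k\le\bar\kappa$,

$$\sum_{(j,p)\in\ell}c_{jp}x_{jp}^k\,Oe_j-\sum_{(j,p)\in\tilde\ell}\tilde c_{jp}(\tilde x_{jp}+b_\ell)^ke_j=O_P(T^{-1/2}h^{-k}).\tag{10}$$

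Next, we pass to a limit. The variables $O,x,\tilde x,b,c,\tilde c$, the clump labels, and the left sides of (10) multiplied by $T^{1/2}h^k$ are jointly tight. By the theorems of Prokhorov and Skorokhod, we may assume that they converge almost surely along a subsequence. In the limit, $c$ has a density and is independent of $x$, and the same holds for $\tilde c$ and $\tilde x$. So $c$ is almost surely generic over $x$, and $\tilde c$ over $\tilde x$. Fix such an outcome.

Choose real numbers $\tau_\ell$ that are algebraically independent over the field generated by the real coordinates of all the limits. In clumps $\ell$ and $\tilde\ell$, define new nodes

$$x'_{jp}=x_{jp}+\tau_\ell,\qquad\tilde x'_{jp}=\tilde x_{jp}+b_\ell+\tau_\ell.$$

In the limit, the new nodes of each copy are distinct, and its amplitudes remain generic over them. The binomial theorem and summation of (10) over $\ell$ give

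$$\Phi_n(O,x',c)-\Phi_n(I,\tilde x',\tilde c)=O(T^{-1/2}h^{-n}),\qquad n\le\bar\kappa.\tag{11}$$

For $n=\bar\kappa$ the right side tends to zero. By Lemma 7, the two arguments in (11) have the same limit, after the second is relabeled and its matrix $I$ is replaced by a signed permutation $\Pi$. By Lemma 6(a), $\Phi_\kappa$ is an immersion at that limit, and hence bi-Lipschitz near it. Taking $n=\kappa$ in (11) gives $\|O-\Pi\|_F=O(T^{-1/2}h^{-\kappa})$.

Thus $T^{1/2}h^\kappa\min_\Pi\|O-\Pi\|_F$ is almost surely bounded along the subsequence, and therefore tight. Since $\widetilde{\mathbf W}=G\mathbf W$, the same is true of $T^{1/2}h^\kappa\rho(\widetilde{\mathbf W},\mathbf W)$. ∎

## 5 Conclusion

We determined how close the lines of independent sources may be when the backgrounds are Gaussian and each source has the same known number of lines. A spacing of the Fourier order is necessary and sufficient for a uniform root-$T$ rate, but consistency extends below that spacing by a power of $T$. For clumped frequencies, random amplitudes and phases reduce the exponent from order $MP$ to order $M+P$. We do not know whether Condition 5 can be removed from Theorems 2 and 3, or whether a practical algorithm attains their rate.

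## Appendix

### Proof of Lemma 3

Here $M=2\nu+1$, $2d=P+\nu$, $P\ge\nu+2$ and $n=\kappa$. We give source $M$ a faint line at one of two strong lines of source 1. A small rotation can cancel this line and create a faint line at the other.

For all lines except $(M,P)$, take data $x_{jp}\in\mathbb R$, $\gamma_{jp}\in\mathbb C$ and $w_{jp}\ge0$, and put $m_j=\sum_pw_{jp}\gamma_{jp}v(x_{jp})$. Let $\Psi(K,\dot c,y,\gamma,\xi)$ be the matrix with $j$th row

$$\sum_kK_{jk}m_k+\sum_p\{\dot c_{jp}v(x_{jp})+y_{jp}\gamma_{jp}v'(x_{jp})\}+1\{j=M\}\,\gamma v(\xi).$$

The sums omit $(M,P)$. The variables $y,\xi$ are real, $\dot c,\gamma$ are complex, and $K$ is skew-symmetric. The domain and target of $\Psi$ both have real dimension $2M(P+d)$.

We begin with degenerate data, counting sources modulo $M$. Set $w_{j1}=1$ for all $j$, set $w_{12}=1$, and let all other $w_{jp}$ vanish. Call the lines with $w=1$ *active*, and give them distinct nodes. Place inactive lines of source $j$ at the active nodes of sources $j-1,\dots,j-\nu$, and place its other lines at new points. This uses at most $\nu+2\le P$ lines of any source, and $\nu+1\le P-1$ lines of source $M$.

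Consider two points. The first has $(\gamma,\xi)=(\gamma_{11},x_{11})$ and all other variables zero. The second has $(\gamma,\xi)=(-\gamma_{12},x_{12})$ and $K_{M1}=-K_{1M}=1$. It also has $\dot c_{1p}=\gamma_{M1}$ for the line $p$ of source 1 located at $x_{M1}$, and all other variables zero. At both points, row $M$ of $\Psi$ equals $\gamma_{11}v(x_{11})$ and the other rows vanish.

We claim that $D\Psi$ is invertible at both points for suitable nonzero $\gamma_{jp}$. In row $j$, the vectors $m_{j-1},\dots,m_{j-\nu}$ lie in the span of the $v(x_{jp})$, so they can be absorbed into $\dot c$. The derivative then becomes block diagonal, with $K_{j,j+1},\dots,K_{j,j+\nu}$ in block $j$.

Each block has the columns $v$, $iv$ and a multiple of $v'$ at $P$ distinct nodes, and multiples of $v$ at $\nu$ further nodes. The only exception is the column $m_1$, which has two terms. In block $M$, the term at $\xi$ is removed by a column operation. In any other block containing $m_1$, we may set $\gamma_{12}=0$ when testing whether its determinant is the zero polynomial.

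Now set $d$ of the $P+\nu=2d$ multipliers in a block equal to $1$, and the rest equal to $i$. The real and imaginary parts become Hermite interpolation matrices of order $P+d$, which are invertible. So each determinant is a nonzero polynomial in the real coordinates of the $\gamma_{jp}$, and almost every choice proves the claim.

By the inverse function theorem, two regular points with a common image persist under small $C^1$ perturbations of the map. They keep distinct values of $K$ and nonzero values of $\gamma$. We may therefore perturb the data so that all $w_{jp}$ are positive.

Define $\theta_\varepsilon(K,\dot c,y,\gamma,\xi)$ by taking $O=e^{\varepsilon K}$, amplitudes $w_{jp}\gamma_{jp}+\varepsilon\dot c_{jp}$ and nodes $x_{jp}+\varepsilon y_{jp}/w_{jp}$. Give line $(M,P)$ the amplitude $\varepsilon\gamma$ and the node $\xi$. The formula for $\Phi_\kappa$ makes sense for arbitrary nodes, and

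$$\varepsilon^{-1}\{\Phi_\kappa(\theta_\varepsilon)-\mathbf m\}\to\Psi\qquad(\varepsilon\to0)$$

in $C^1$ on compact sets. For small $\varepsilon$, the map $\Phi_\kappa$ therefore has two regular points with the same image. Their orthogonal matrices are distinct and close to $I$, so they are at positive $\rho$-distance.

The inverse function theorem gives a diffeomorphism $\sigma$ between neighborhoods of these points, with $\Phi_\kappa\circ\sigma=\Phi_\kappa$. Points with distinct nodes and nonzero amplitudes form an open dense subset of each neighborhood. Restricting $\sigma$ to a small ball completes the proof. ∎
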